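\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lmds}{L_{\mathsf{MDS}}}

\begin{document}

\title{Lossless Partitioning for Distributed Computing With Straggling
Servers: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the lossless partitioning theorem of Severinson \emph{et al.}
for coded distributed matrix multiplication. It asserts that one long
maximum distance separable (MDS) code can be replaced by $T$ shorter MDS
codes of equal size, for $T$ up to the batch size, without changing the
communication load or the delay of the map phase. We show that this
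statement is false, so it cannot be proved at full strength. The delay can
increase in a system with four servers, and the load can increase even
when the delay does not. We then prove, in a few lines, that both
conclusions hold for every $T$ up to the batch size if the sizes of the
codes are rounded instead of being forced to be equal. This range is in
general the best possible. For codes of equal size, we determine exactly
when the claim about the delay holds, give sufficient conditions for the
claim about the load, and bound the excess load in all cases.
\end{abstract}

\section{Introduction}

A computation that is spread over many servers is slowed down both by the
servers that finish late and by the exchange of intermediate results.
Coding helps with each of these problems. In \cite{Li2015}, tasks are
repeated so that one multicast message can serve several servers. In
\cite{Lee2018}, a maximum distance separable (MDS) code makes it
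unnecessary to wait for the slowest servers. The two techniques were
combined in \cite{Li2016}, where the rows of a matrix are encoded by a
single MDS code and then stored in replicated batches. The resulting
tradeoff between delay and communication load was improved in
\cite{Zhang2018} by a more general choice of the code rate and the
replication factor.

The code in \cite{Li2016} is long and therefore costly to encode and
decode. Severinson, Graell i Amat, and Rosnes
\cite{Severinson2017,Severinson2019} proposed to cut the matrix into $T$
equal parts and to encode each part with a short MDS code. According to
\cite[Th.~1]{Severinson2019}, whenever $T$ is at most the batch size, the
coded rows can be placed so that the load and the delay of the map phase
remain those of \cite{Li2016}. The only argument for this statement that
we know is the one in \cite{Severinson2019}. When $T$ equals the batch
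size, it puts one row of every part in every batch. Smaller $T$ are
treated in two further cases, in which leftover rows have to be spread
over the servers.

In this paper, we show that the leftover rows cannot always be placed
without loss. Both claims of \cite[Th.~1]{Severinson2019} are false as
stated. We therefore prove a corrected theorem, which has the same range
of $T$ and the same conclusions but lets the parts differ in size. Its
proof starts from the all-ones assignment of \cite{Severinson2019}. We
keep every part uniformly spread over the batches and round the sizes of
the parts, so that no leftover rows arise. Source blocks of nearly equal
size are common in erasure coding, see, e.g., \cite{rfc6330}; our
observation is that here the rounding costs nothing. We finally return to
parts of equal size. The claim about the delay turns out to be true
whenever each row is stored at least twice. For the load we obtain
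sufficient conditions and a general bound, but no complete
characterization.

\section{System Model and Preliminaries}

We use the model of \cite{Li2016,Severinson2019}. The task of $K$ servers
is to multiply an $m\times n$ matrix $\bm A$ by $N$ vectors over a field
of characteristic $2$, large enough for MDS codes of length $r$ to exist.
The $m$ rows of $\bm A$ are encoded into $r\geq m$ coded rows, and each
server stores $\eta m$ of them. The numbers $q=Km/r$ and $k=\eta q$ are
integers with $1\leq k\leq q\leq K$. Let
\[
  B\triangleq\binom{K}{k},\qquad
  b\triangleq\frac{r}{B},\qquad
  \theta\triangleq\frac{m}{b}=\frac{q}{K}B.
\]
The coded rows form $B$ disjoint \emph{batches} of integer size $b$, one
for each set $\T$ of $k$ servers. We identify a batch with the set $\T$ of
servers that store it. Since $kB/K=\binom{K-1}{k-1}$, we have
$1\leq\theta\leq B$. We write $x^+=\max(x,0)$.

\subsection{Map Phase}

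Each server multiplies its coded rows by the $N$ vectors. The runtimes are
independent and follow a common shifted-exponential distribution that does
not depend on the code. Hence, the set $\Q$ of the first $q$ servers to
finish is uniformly distributed. The phase ends as soon as the servers in
$\Q$ have finished and the finished servers together hold enough values
to decode. The \emph{delay} is the expected duration of this phase,
divided by $mN$.

\subsection{Shuffle Phase}

Each server $S\in\Q$ must decode $N/q$ of the output vectors. It first
receives coded multicasts in rounds $j=k,k-1,\ldots,s$. For each of its
vectors, round $j$ gives it the values of all batches $\T$ with
$S\notin\T$ and $|\T\cap\Q|=j$. These are $m\alpha_j$ values, where
\[
  \alpha_j\triangleq\frac{1}{\theta}\binom{q-1}{j}\binom{K-q}{k-j}.
\]
Values that are still missing are then unicast. The \emph{load} $L$ is the
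expected cost of all messages, divided by $mN$. A unicast has unit cost,
and round $j$ adds $\alpha_j/\phi(j)$ to the load, where $\phi(j)>0$ is
the gain of multicasting to $j$ recipients.

Let $s_q$ be the least positive integer $s$ with
$\sum_{j=s}^k\alpha_j\leq1-\eta$. The last round $s$ is either $s_q$ or,
if $s_q\geq2$, $s_q-1$, whichever gives the lower load.

\section{Block-Diagonal Coding}

In this section, we describe the scheme of \cite{Severinson2019} with
arbitrary block sizes. The rows of $\bm A$ are split into $T$ parts, and
part $t$ is encoded by an $(r_t,m_t)$ MDS code, where
\[
  1\leq m_t\leq r_t,\qquad \sum_{t=1}^T m_t=m,\qquad \sum_{t=1}^T r_t=r.
\]
The resulting $r_t$ coded rows form \emph{partition} $t$. An
\emph{assignment} is a $B\times T$ matrix $\bm P=[p_{\T,t}]$ of
nonnegative integers with row sums $b$ and column sums $r_t$. Batch $\T$
contains $p_{\T,t}$ rows of partition $t$. The codes and the assignment
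together form a \emph{design}. The case $T=1$ is the \emph{unpartitioned}
scheme of \cite{Li2016}, whose load we denote by $\Lmds$.

\begin{definition}
A design \emph{preserves} the load or the delay if that quantity is the
same as for the unpartitioned scheme. It is \emph{lossless} if it
preserves both.
\end{definition}

In \cite{Severinson2019}, the partitions are \emph{equal}, i.e., $T$
divides $m$ and $r$, and $(r_t,m_t)=(r/T,m/T)$. The assertion of
\cite[Th.~1]{Severinson2019} is that equal partitions admit a lossless
assignment whenever $T\leq b$. The following example refutes it.

\begin{example}[$m=6$, $N=2$, $K=4$, $q=2$, $\eta=1/2$, $T=2$]
\label{ex:small}
Here $r=12$, $k=1$, and $b=3\geq T$. The first partition has six rows, of
which three are needed for decoding, and each row is stored at one of the
four servers. The two servers with the fewest of these rows hold at most
two together. Otherwise, one of them holds at least two, so do both other
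servers, and there are at least seven rows. Thus, for every assignment,
the map phase must wait for a third server with probability at least
$1/6$. The unpartitioned scheme never does so.
\end{example}

\section{Performance of Block-Diagonal Coding}

In this section, we express the load and the delay through a single
quantity and prove the corrected theorem. For a set $\F$ of batches, let
\[
  u_t(\F)\triangleq\sum_{\T\in\F}p_{\T,t},\qquad
  U(\F)\triangleq\sum_{t=1}^T\bigl(m_t-u_t(\F)\bigr)^+.
\]
By the MDS property, a server that holds the values of the batches in $\F$
needs exactly $U(\F)$ further values per vector. The differences
$m_t-u_t(\F)$ sum to $m-b|\F|$. Therefore,
\begin{equation}
  \label{eq:deficit}
  U(\F)\geq\bigl(m-b|\F|\bigr)^+,
\end{equation}
with equality if the differences are all nonnegative or all nonpositive.
The right-hand side is the value of $U(\F)$ for the unpartitioned scheme.

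\subsection{Communication Load}

After round $s$, server $S\in\Q$ holds the values of the batches in
\[
  \F_s(\Q,S)\triangleq\{\T:\ S\in\T\text{ or }|\T\cap\Q|\geq s\}.
\]
This set has size $f_s\triangleq\theta(\eta+\sum_{j=s}^k\alpha_j)$, so
$s_q$ is the least positive $s$ with $f_s\leq\theta$. The load
is\footnote{The unicasts in \cite[Sec.~IV-A]{Severinson2019} are counted
for one output vector per server. We count them for all $N/q$ vectors. The
two expressions coincide in our examples, where $N=q$.}
\begin{equation}
  \label{eq:load}
  L=\min_s\Biggl(\sum_{j=s}^k\frac{\alpha_j}{\phi(j)}
  +\frac1m\,\E\bigl[U(\F_s(\Q,S))\bigr]\Biggr),
\end{equation}
where $s$ ranges over the allowed last rounds and the expectation is over
uniform $\Q$ and $S\in\Q$. By \eqref{eq:deficit}, $L\geq\Lmds$ for every
design.

\subsection{Computational Delay}

The set $\F_1(\Q,S)$ consists of all batches stored in $\Q$. With
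$\rho\triangleq1-q/K$, the number of other batches is (cf.\
\cite[Appendix]{Zhang2018})
\begin{equation}
  \label{eq:missed}
  B-f_1=\binom{K-q}{k}\leq\rho^kB.
\end{equation}
In particular, $f_1\geq(1-\rho)B=\theta$, so the unpartitioned scheme
waits for exactly $q$ servers. A design thus preserves the delay if and
only if $U(\F_1(\Q,S))=0$ for all $\Q$ and $S$, i.e., if and only if
\eqref{eq:deficit} is an equality for these sets.

\subsection{Lossless Partitioning}

\begin{theorem}
\label{th:main}
For every positive integer $T\leq b=r/\binom{K}{\eta q}$, there is a
lossless design with $T$ partitions such that, for all $t$,
\[
  \Bigl|r_t-\frac rT\Bigr|<B
  \quad\text{and}\quad
  \Bigl|m_t-\frac mr\,r_t\Bigr|<1.
\]
If $T$ divides $b$ and $m$, its partitions are equal.
\end{theorem}

\begin{IEEEproof}
Write $b=b_1+\cdots+b_T$ with
$b_t\in\{\lfloor b/T\rfloor,\lceil b/T\rceil\}$. Put $b_t$ rows of
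partition $t$ in every batch, so that $r_t=Bb_t$. The numbers
$\theta b_t=mr_t/r$ sum to the integer $m$, so we can round each of them
up or down to an integer $m_t$ while keeping this sum. As
$1\leq\theta b_t\leq r_t$, we have $1\leq m_t\leq r_t$, and the sizes are
as stated.

For any set $\F$ of batches, $u_t(\F)=|\F|b_t$ is an integer. Hence,
\begin{align*}
  |\F|\geq\theta&\ \Longrightarrow\
  u_t(\F)\geq\lceil\theta b_t\rceil\geq m_t\quad\text{for all }t,\\
  |\F|\leq\theta&\ \Longrightarrow\
  u_t(\F)\leq\lfloor\theta b_t\rfloor\leq m_t\quad\text{for all }t.
\end{align*}
Thus \eqref{eq:deficit} is an equality for every $\F$, and the design is
lossless.
\end{IEEEproof}

We remark that $T$ need not divide $m$ or $r$, and that the performance
agrees with that of the unpartitioned scheme for every realization of the
runtimes. The purpose of partitioning, namely to use short codes, is also
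retained. All lengths are below $r/T+B\leq2r/T$. Moreover, taking $b$
partitions gives codes of length $B$, which is at most $r/T$ for every $T$
in the range of the theorem.

\section{Partitions of Equal Size}

In this section, we examine how much of the original statement survives
when the partitions must be equal. None of this is needed for
Theorem~\ref{th:main}.

\subsection{Necessary Conditions}

For some parameters, the constant columns used above are unavoidable.

\begin{theorem}
\label{th:rigid}
Consider a design with arbitrary partition sizes. Suppose that either
\begin{enumerate}
\item $k=1$, $q<K$, and the delay is preserved, or
\item $(K,q,k)=(16,5,3)$ and the load is preserved.
\end{enumerate}
Then every column of $\bm P$ is constant. Consequently, $T\leq b$, and $T$
divides $b$ if the partitions are equal.
\end{theorem}

\begin{IEEEproof}
In the first case, let $s=1$ and note that $f_1=q=\theta$. In the second
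case, let $s=2$. Here $B=560$, $\theta=175$, $f_1=395$, and
$f_2=105+66+4=\theta$. Thus $s_q=2$ and
$\Lmds=\alpha_2/\phi(2)+\alpha_3/\phi(3)$. Since $\alpha_1>0$, this load
can be attained only by stopping after round $2$ and sending no unicasts.

In both cases, therefore, $f_s=\theta$ and $U(\F_s(\Q,S))=0$ for all $\Q$
and $S\in\Q$. The differences $m_t-u_t(\F_s(\Q,S))$ are then nonpositive
and sum to zero, so
\begin{equation}
  \label{eq:tight}
  u_t(\F_s(\Q,S))=m_t\quad\text{for all $t$, $\Q$, and $S\in\Q$}.
\end{equation}
In the first case, exchanging a server in $\Q$ for one outside $\Q$ in
\eqref{eq:tight} shows that any two entries of column $t$ are equal.

In the second case, fix $t$ and two servers $S\neq S'$, and let $V$ be the
set of the other $14$ servers. For $R\subseteq V$, define
\[
  h(R)\triangleq\sum_{e\subseteq R,\ |e|=2}
  \bigl(p_{e\cup\{S\},t}-p_{e\cup\{S'\},t}\bigr).
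\]
If $|R|=11$ and $\Q$ consists of the five servers outside $R$, then
\[
  h(R)=u_t(\F_2(\Q,S))-u_t(\F_2(\Q,S'))=0
\]
by \eqref{eq:tight}. If $|R|>11$, summing over the $11$-subsets of $R$
gives $\binom{|R|-2}{9}h(R)=0$. Hence, for distinct $x,y\in V$,
\begin{align*}
  h(\{x,y\})={}&h(V)-h(V\setminus\{x\})-h(V\setminus\{y\})\\
  &+h(V\setminus\{x,y\})=0.
\end{align*}
(This step reproves a special case of Gottlieb's theorem on the rank of
inclusion matrices \cite{Gottlieb1966}.) Exchanging one server of $\T$
thus leaves $p_{\T,t}$ unchanged, and column $t$ is constant.

Finally, the constants $r_t/B$ are $T$ positive integers with sum $b$, and
they coincide if the partitions are equal.
\end{IEEEproof}

In particular, the range of $T$ in Theorem~\ref{th:main} cannot be
extended in general. We also obtain a counterexample in which rows are
replicated and coded multicasting takes place.

\begin{example}[$m=1050$, $N=5$, $K=16$, $q=5$, $\eta=3/5$, $T=5$]
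\label{ex:load}
Here $r=3360$, $k=3$, and $b=6\geq T$. The number $T$ divides $m$ and $r$,
but not $b$. By Theorem~\ref{th:rigid}, five $(672,210)$ codes give
$L>\Lmds$ for every assignment. In contrast, the lossless design of
Theorem~\ref{th:main} uses one $(1120,350)$ code and four $(560,175)$
codes.
\end{example}

The examples point to two separate gaps in the proof in
\cite{Severinson2019}. That proof fills $\bm P$ with ones and assumes that
the remaining rows of each partition can be shared equally among the
servers. In Example~\ref{ex:small}, two rows remain for four servers. It
then bounds what a single server receives by multicast using a count of
the rows stored in $\Q$. This inference fails in Example~\ref{ex:load},
where the $112$ remaining rows, stored three times each, amount to exactly
$21$ per server.

\subsection{Balanced Assignments}

Let $T\leq b$ divide $m$ and $r$, and set $a=\lfloor b/T\rfloor\geq1$ and
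$a'=\lceil b/T\rceil\leq2a$. We call an assignment for equal partitions
\emph{balanced} if all its entries are $a$ or $a'$. To obtain one, list
the $r$ positions batch by batch and deal them to the $T$ partitions
cyclically. This is the assignment produced by the heuristic solver of
\cite[Sec.~V-A]{Severinson2019}. Define
\[
  X_s\triangleq(K-q)f_s,\qquad Y_s\triangleq q(B-f_s),
\]
and note that $X_s-Y_s=K(f_s-\theta)$.

\begin{theorem}
\label{th:equal}
For $T\leq b$ equal partitions, the following hold.
\begin{enumerate}
\item The delay can be preserved if and only if $k\geq2$, $q=K$, or $T$
divides $b$. In these cases, every balanced assignment preserves it.
\item Let $s$ attain the minimum in \eqref{eq:load} for the unpartitioned
scheme. Every balanced assignment preserves the load if
\begin{equation}
  \label{eq:cond}
  a'\min(X_s,Y_s)-a\max(X_s,Y_s)<K.
\end{equation}
This condition holds if $T$ divides $b$, if $q=K$, if
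$4a|f_s-\theta|\geq B$, or if $k=2$ and $q\geq5$.
\item There is always a balanced assignment with
\[
  L-\Lmds\leq\frac{T\sqrt B}{4m}\leq\frac{K}{4q\sqrt B}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take a balanced assignment and any $s\geq1$, and write
$u_t=u_t(\F_s(\Q,S))$. Then
\[
  K\Bigl(u_t-\frac mT\Bigr)=(K-q)u_t-q\Bigl(\frac rT-u_t\Bigr).
\]
Here $u_t$ is a sum of $f_s$ entries of column $t$, and $r/T-u_t$ is the
sum of the other $B-f_s$ entries. Therefore,
\[
  aX_s-a'Y_s\leq K\Bigl(u_t-\frac mT\Bigr)\leq a'X_s-aY_s.
\]
Under \eqref{eq:cond}, the integers $u_t-m/T$ are thus all less than $1$
or all greater than $-1$, and \eqref{eq:deficit} is an equality for every
$\F_s(\Q,S)$. For $s=1$ this preserves the delay, and for $s$ as in
part~2) it preserves the load. Condition \eqref{eq:cond} is immediate for
all $s$ if $T$ divides $b$, as then $a'=a$, or if $q=K$, as then $X_s=0$.

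First, let $k\geq2$. By \eqref{eq:missed},
\[
  X_1\geq KB\rho(1-\rho^2)\geq2KB\rho^2(1-\rho)\geq2Y_1,
\]
so \eqref{eq:cond} holds for $s=1$. Together with the first case of
Theorem~\ref{th:rigid}, this proves part~1).

Next, we check the last two cases of part~2). Since
$X_sY_s\leq(KB/4)^2$ and $a'\leq a+1$, the left-hand side of
\eqref{eq:cond} is at most
\[
  \min(X_s,Y_s)-a|X_s-Y_s|\leq K\Bigl(\frac B4-a|f_s-\theta|\Bigr).
\]
This settles the case $4a|f_s-\theta|\geq B$. Now let $k=2$, $q\geq5$, and
$d=K-q\geq1$. Then $f_2=K-1+\binom{q-1}{2}=\theta-(q-2)d/2$, so $s_q\leq2$
and $X_2\leq Y_2$. We have already treated $s=1$. For $s=2$, the left-hand
side of \eqref{eq:cond} is at most
\[
  2X_2-Y_2=\frac d2\bigl(4-(q-4)(d-1)\bigr)\leq\frac{d(5-d)}{2}\leq3,
\]
which is less than $K$.

Finally, let $s$ be as in part~2) and permute the rows of a balanced
assignment uniformly at random. For fixed $\Q$ and $S$, the variable $u_t$
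has mean $\bar u=bf_s/T$, and $u_t-af_s$ is hypergeometric with variance
at most $f_s/4\leq B/4$. Hence,
$\E[(\bar u-u_t)^+]=\frac12\E|u_t-\bar u|\leq\sqrt B/4$. Summing the
inequality $(m/T-u_t)^+\leq(m/T-\bar u)^++(\bar u-u_t)^+$ over $t$ gives
\[
  \E\bigl[U(\F_s(\Q,S))\bigr]\leq(m-bf_s)^++\frac{T\sqrt B}{4}.
\]
Averaging over $\Q$ and $S$ and using \eqref{eq:load}, we see that some
permutation satisfies the first bound of part~3). The second follows from
$T/m\leq b/m=K/(qB)$.
\end{IEEEproof}

\section{Conclusion}

We showed that the lossless partitioning theorem of \cite{Severinson2019}
fails as stated, and that its conclusions hold over its whole range once
the partition sizes are rounded. The proof needs only constant columns and
the integrality of the number of rows in a set of batches. The original
statement remains true in several cases of interest. For instance, it
holds for $\eta q=2$ and $q\geq5$, which includes the system with $K=9$
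and $q=6$ evaluated in \cite{Severinson2019}. A necessary and sufficient
condition for equal partitions to preserve the load remains open.

\end{document}
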